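\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Nb}{N_{[\,]}}

\title{An Elementary Proof of van Handel's\\
Universal Glivenko--Cantelli Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a uniformly bounded class of measurable functions on a standard
measurable space, separable for pointwise convergence. Van Handel proved
that four properties of such a class are equivalent: being universal
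Glivenko--Cantelli, having finite $L^1$ bracketing numbers under every
probability measure, having finite $L^1$ covering numbers under every
probability measure, and containing no Boolean $\sigma$-independent
sequence. We give a short, self-contained proof of this theorem. Its main
step is to nearly minimize the mean distance between the upper and lower
envelopes of a subfamily with infinite bracketing number. The proof needs
no approximation by partitions, no nets or weak compactness, and no
measurable section theorem.
\end{abstract}

\section{Main results}
\label{sec:intro}

Given a probability measure $\mu$ on a measurable space $(X,\cX)$, let
$X_1,X_2,\ldots$ be the coordinates of $(X,\cX,\mu)^{\mathbb N}$, and write
$\mu_n=\frac1n\sum_{k=1}^n\delta_{X_k}$. A class $\cF$ of measurable
functions on $X$ is \emph{universal Glivenko--Cantelli} if, whatever the
choice of $\mu$,
\[
  \sup_{f\in\cF}|\mu_n(f)-\mu(f)|\longrightarrow 0
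  \quad\text{outside a set of probability zero.}
\]
Under the regularity assumptions stated below, van Handel \cite{vH}
characterized these classes in geometric and in combinatorial terms. The
purpose of this note is to prove his theorem by simpler means. Two
definitions are needed to state it. Throughout, $\Omega=\{0,1\}^{\mathbb N}$
carries its product topology and Borel $\sigma$-field.

\begin{defn}
A sequence $(f_j)_{j\ge1}$ of real functions on $X$ is \emph{Boolean
$\sigma$-independent} if there are levels $\alpha<\beta$ and a map
$\iota:\Omega\to X$ such that, for all $j$ and $\omega$,
\begin{equation}
\label{eq:witness}
  f_j(\iota(\omega))<\alpha\ \text{ if }\omega_j=0,\qquad
  f_j(\iota(\omega))>\beta\ \text{ if }\omega_j=1.
\end{equation}
We call $\iota$ a \emph{witness}. It is not required to be measurable, so
the definition says only that each infinite pattern of inequalities holds
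at some point of $X$.
\end{defn}

\begin{defn}
For measurable functions $l\le u$, the \emph{bracket} $[l,u]$ consists of
the functions $f$ with $l\le f\le u$ everywhere. It is an
\emph{$\varepsilon$-bracket} if $\mu(u-l)\le\varepsilon$. We write
$\Nb(\cF,\varepsilon,\mu)$ for the least number of $\varepsilon$-brackets
that cover $\cF$, and $N(\cF,\varepsilon,\mu)$ for the least number of
$L^1(\mu)$-balls of radius $\varepsilon$ that do so.
\end{defn}

We call $(X,\cX)$ \emph{standard} if $\cX$ is the Borel $\sigma$-field of
some Polish topology on $X$. We call $\cF$ \emph{separable} if it lies in
the closure of one of its countable subfamilies in the product space
$\mathbb R^X$.

\begin{thm}[{van Handel \cite[Theorem 1.3]{vH}}]
\label{thm:main}
Suppose that $(X,\cX)$ is standard and that $\cF$ is a separable, uniformly
bounded class of measurable functions on $X$. Then these four conditions
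are equivalent:
\begin{enumerate}
\item $\cF$ is universal Glivenko--Cantelli.
\item $\Nb(\cF,\varepsilon,\mu)$ is finite for all $\varepsilon>0$ and all
probability measures $\mu$.
\item $N(\cF,\varepsilon,\mu)$ is finite for all $\varepsilon>0$ and all
probability measures $\mu$.
\item No sequence in $\cF$ is Boolean $\sigma$-independent.
\end{enumerate}
\end{thm}

That condition 2 implies conditions 1 and 3 is classical. Two tasks remain:
to obtain a $\sigma$-independent sequence from an infinite bracketing
number, and to obtain from such a sequence a measure that violates
conditions 1 and 3. One construction will serve for both. To this end we
state the notion of weak density used in \cite{BFT,vH} for an arbitrary
family of null sets.

\begin{defn}
Let $\cN\subseteq\cX$ be a \emph{$\sigma$-ideal}: it contains $\varnothing$
but not $X$, and is closed under countable unions and under taking
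measurable subsets. Sets in $\cX\setminus\cN$ are called \emph{positive}.
Given levels $\alpha<\beta$, a measurable function $f$ \emph{splits} a set
$B\in\cX$ if $B\cap\{f<\alpha\}$ and $B\cap\{f>\beta\}$ are both positive.
The class $\cF$ is \emph{weakly dense} for $\cN$ at levels $(\alpha,\beta)$
if, given finitely many positive sets, some $f\in\cF$ splits all of them.
\end{defn}

\begin{prop}
\label{prop:dense}
Let $\cF$ be a countable, uniformly bounded class of measurable functions
on a probability space $(X,\cX,\mu)$, with $\Nb(\cF,\varepsilon,\mu)=\infty$
for some $\varepsilon>0$. Then there is a set $A\in\cX$ with $\mu(A)>0$
such that $\cF$ is weakly dense, at some levels, for the $\sigma$-ideal
$\{B\in\cX:\mu(A\cap B)=0\}$.
\end{prop}

\begin{prop}
\label{prop:cantor}
Let $\cF$ be a countable class of measurable functions on a standard space.
If $\cF$ is weakly dense for some $\sigma$-ideal at levels $(\alpha,\beta)$,
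then it contains a sequence that is Boolean $\sigma$-independent at these
levels and has a measurable witness.
\end{prop}

The statement of Proposition \ref{prop:dense} is contained in
\cite[Proposition 2.4]{vH}, the central step of that paper. There, a
discretization lemma first converts bracketing into a property of the
essential boundaries of level sets relative to finite partitions. The
boundaries form a net indexed by all finite measurable partitions, and $A$
is obtained from a weak $L^2$ limit of a subnet. Partition boundaries and
weak limits also underlie the arguments of Adams and Nobel \cite{AN} and
Kwapie\'n \cite{Kw} for Vapnik--Chervonenkis classes of sets. Our main
simplification is to shrink the class instead of partitioning the space.
The envelopes of decreasing subfamilies converge monotonically, and $A$
can be read off from their limits. I have not seen this argument applied
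to bracketing before, but the idea of passing to subfamilies until an
oscillation stabilizes is already present in Rosenthal's proof of the
$\ell^1$ theorem \cite{Ro74}.

The second simplification is that Proposition \ref{prop:cantor} replaces
two separate arguments in \cite{vH}: a construction by inner regularity
and compactness for $4\Rightarrow2$, and an appeal to the measurable
section theorem for $1,3\Rightarrow4$. Its proof is a Cantor scheme of a
kind that is familiar in the study of pointwise compact sets of functions
\cite{Ro77,BFT,HT}. What allows us to use it twice is a short observation
in section \ref{sec:14}, a measure-theoretic version of the combinatorial
step in \cite{Ro74}. The only fact about Borel sets that we need is that
countably many of them can be made closed by refining a Polish topology.

The remaining steps are not new. The implication $2\Rightarrow1$ is due to
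Blum and DeHardt \cite{Bl,DH}. Turning Boolean independence into stochastic
independence is an idea of Marczewski \cite{Ma}, and we use it to refute
conditions 1 and 3 as in \cite{vH}, except that our coin is fair. As
explained in \cite{vH}, the equivalence of conditions 3 and 4 goes back to
\cite{BFT}. No result of these papers is assumed below.

Sections \ref{sec:dense} and \ref{sec:cantor} contain the proofs of the two
propositions, and section \ref{sec:main} deduces the theorem. The textbook
lemma on Polish topologies is proved in Appendix \ref{app:top}.

\section{Proof of Proposition \ref{prop:dense}}
\label{sec:dense}

Call a subfamily $\cG\subseteq\cF$ \emph{rich} if
$\Nb(\cG,\varepsilon,\mu)=\infty$. If a finite union of subfamilies is
rich, then so is one of them. The \emph{width} of a rich family is
\[
  w(\cG)=\mu(\sup\cG-\inf\cG),
\]
where the envelopes $\sup\cG$ and $\inf\cG$ are taken pointwise. They are
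bounded, and measurable because $\cG$ is countable. Since the single
bracket $[\inf\cG,\sup\cG]$ covers $\cG$, we have $w(\cG)>\varepsilon$.

Put $\cG_0=\cF$. For $n\ge1$, choose among the rich subfamilies of
$\cG_{n-1}$ one whose width is within $1/n$ of the infimum, and call it
$\cG_n$. In particular,
\begin{equation}
\label{eq:min}
  w(\cG_n)-w(\cH)\le 1/n\qquad\text{for every rich }\cH\subseteq\cG_n.
\end{equation}
The functions $\sup\cG_n$ decrease to a limit $u$, the functions
$\inf\cG_n$ increase to a limit $l$, and
$\mu(u-l)=\lim_n w(\cG_n)\ge\varepsilon$ by bounded convergence. Hence
there are rationals $\alpha<\beta$ for which
\[
  A=\{l<\alpha\}\cap\{u>\beta\}
\]
has positive measure. We show that this set and these levels are as
required.

Let $B\in\cX$ satisfy $\mu(A\cap B)>0$. A member of $\cG_n$ that does not
split $B$ belongs to one of the families
\[
  \cH_n^+=\{f\in\cG_n:f\le\beta\text{ a.e.\ on }A\cap B\},\qquad
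  \cH_n^-=\{f\in\cG_n:f\ge\alpha\text{ a.e.\ on }A\cap B\}.
\]
Suppose that $\cH_n^+$ is rich. Its envelopes lie between those of $\cG_n$
everywhere, and $\sup\cH_n^+\le\beta$ a.e.\ on $A\cap B$ by countability.
Therefore \eqref{eq:min} gives
\[
  \frac1n\ \ge\ w(\cG_n)-w(\cH_n^+)\ \ge\ \mu(\sup\cG_n-\sup\cH_n^+)
  \ \ge\ \int_{A\cap B}(u-\beta)\,d\mu.
\]
The last integral is strictly positive and does not depend on $n$. So
$\cH_n^+$ is rich for only finitely many $n$. The same holds for $\cH_n^-$,
using the lower envelopes and $\int_{A\cap B}(\alpha-l)\,d\mu>0$.

Now let $B_1,\ldots,B_p$ be positive sets. For large $n$, none of the $2p$
corresponding families $\cH_n^\pm$ is rich, so they do not cover the rich
family $\cG_n$. Any member of $\cG_n$ outside their union splits every
$B_i$. \qed

\section{Proof of Proposition \ref{prop:cantor}}
\label{sec:cantor}

By Lemma \ref{lem:top}, there is a complete separable metric on $X$, with
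Borel $\sigma$-field $\cX$, in which the countably many sets $\{f<\alpha\}$
and $\{f>\beta\}$, $f\in\cF$, are closed. A positive closed set has
positive closed subsets of arbitrarily small diameter, since $X$ is covered
by countably many closed balls of any given radius.

We define positive closed sets $B_s$, indexed by finite binary words $s$,
starting from $B_\varnothing=X$. Once they are defined for the words of
length $n-1$, take $f_n\in\cF$ that splits all of these $2^{n-1}$ sets. For
each such word $s$, choose positive closed sets
\[
  B_{s0}\subseteq B_s\cap\{f_n<\alpha\},\qquad
  B_{s1}\subseteq B_s\cap\{f_n>\beta\}
\]
of diameter at most $1/n$. Positive sets are nonempty, so by completeness
$\bigcap_nB_{\omega_1\cdots\omega_n}$ consists of a single point
$\iota(\omega)$ for each $\omega\in\Omega$. The map $\iota$ satisfies
\eqref{eq:witness}. If $\omega$ and $\omega'$ agree in their first $n$
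coordinates, then $\iota(\omega)$ and $\iota(\omega')$ are at distance at
most $1/n$. Thus $\iota$ is continuous, and hence measurable. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

Let $(X,\cX)$ and $\cF$ be as in the theorem. We establish the cycle
$1\Rightarrow4\Rightarrow2\Rightarrow1$, and then insert condition 3.

\subsection{$1\Rightarrow4$}
\label{sec:14}

Let $(g_j)$ be a sequence in $\cF$ that is Boolean $\sigma$-independent at
levels $(\alpha,\beta)$, with a possibly nonmeasurable witness $\xi$. Let
$\lambda$ be the fair coin-tossing measure on $\Omega$, and call a subset
of $\Omega$ null if it lies in a Borel set of $\lambda$-measure zero. Then
\[
  \cN=\{B\in\cX:\xi^{-1}(B)\text{ is null}\}
\]
is a $\sigma$-ideal. We claim that each positive set is split by $g_j$ for
all but finitely many $j$. Indeed, if $B\in\cX$ and
$B\cap\{g_j<\alpha\}\in\cN$ for all $j$ in an infinite set $J$, then
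\[
  \xi^{-1}(B)\ \subseteq\ \{\omega:\omega_j=1\text{ for all }j\in J\}
  \ \cup\ \bigcup_{j\in J}\xi^{-1}\big(B\cap\{g_j<\alpha\}\big)
\]
is null, so $B\in\cN$. The same reasoning applies to the sets
$B\cap\{g_j>\beta\}$, with $0$ in place of $1$, and the claim follows.

Thus $\{g_j:j\ge1\}$ is weakly dense for $\cN$, and Proposition
\ref{prop:cantor} provides a sequence $(f_j)$ in $\cF$ with a measurable
witness $\iota$. Define the probability measure
$\mu=\lambda\circ\iota^{-1}$ on $\cX$. Since
\begin{equation}
\label{eq:coins}
  \iota^{-1}\{f_j<\alpha\}=\{\omega_j=0\},\qquad
  \iota^{-1}\{f_j>\beta\}=\{\omega_j=1\},
\end{equation}
the sets $\{f_j>\beta\}$ are independent under $\mu$ and have measure
$1/2$, and the same is true of the sets $\{f_j<\alpha\}$.

Suppose first that $\mu(f_j)\le(\alpha+\beta)/2$ for all $j$ in an infinite
set $I$. For fixed $n$, the events
\[
  \{f_j(X_1)>\beta,\ \ldots,\ f_j(X_n)>\beta\},\qquad j\in I,
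\]
are independent and have probability $2^{-n}$, so almost surely one of them
occurs. Consequently, on a set of probability one,
\[
  \sup_j|\mu_n(f_j)-\mu(f_j)|\ge\frac{\beta-\alpha}{2}
  \qquad\text{for all }n.
\]
Otherwise $\mu(f_j)>(\alpha+\beta)/2$ for infinitely many $j$, and the sets
$\{f_j<\alpha\}$ give the same bound. In both cases condition 1 fails.

\subsection{$4\Rightarrow2$}

Suppose that $\Nb(\cF,\varepsilon,\mu)=\infty$ for some $\varepsilon>0$ and
some probability measure $\mu$. Let $\cF_0$ be a countable dense subfamily
of $\cF$. A finite union of brackets is closed in $\mathbb R^X$, so it
covers $\cF$ as soon as it covers $\cF_0$. Hence
$\Nb(\cF_0,\varepsilon,\mu)=\infty$. By Propositions \ref{prop:dense} and
\ref{prop:cantor}, $\cF_0$ contains a Boolean $\sigma$-independent
sequence.

\subsection{$2\Rightarrow1$}

Given $\mu$ and $\varepsilon>0$, cover $\cF$ by $\varepsilon$-brackets
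$[l_i,u_i]$, $1\le i\le m$. We may assume that each of them meets $\cF$, so
that its endpoints are integrable. For $f\in\cF\cap[l_i,u_i]$,
\[
  \mu_n(l_i)-\mu(l_i)-\varepsilon\ \le\ \mu_n(f)-\mu(f)\ \le\
  \mu_n(u_i)-\mu(u_i)+\varepsilon.
\]
The strong law of large numbers for the $2m$ endpoints shows that
$\limsup_n\sup_{f\in\cF}|\mu_n(f)-\mu(f)|\le\varepsilon$ outside a set of
probability zero. Now let $\varepsilon\downarrow0$ along a sequence.

\subsection{$2\Rightarrow3\Rightarrow4$}

Two members of $\cF$ in the same $\varepsilon$-bracket are at
$L^1(\mu)$-distance at most $\varepsilon$, so condition 2 implies condition
3. If condition 4 fails, take $(f_j)$ and $\mu$ from section \ref{sec:14}.
By \eqref{eq:coins}, for $i\ne j$,
\[
  \mu(|f_i-f_j|)\ \ge\ (\beta-\alpha)\,
  \lambda\{\omega_i\ne\omega_j\}\ =\ \frac{\beta-\alpha}{2}.
\]
Thus $\cF$ is not totally bounded in $L^1(\mu)$, and condition 3 fails.
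Theorem \ref{thm:main} is proved. \qed

\appendix

\section{Refining a Polish topology}
\label{app:top}

The following lemma and its proof are classical; see
\cite[section 13.A]{Ke}.

\begin{lem}
\label{lem:top}
Let $(X,\cX)$ be standard and let $C_1,C_2,\ldots\in\cX$. There is a Polish
topology on $X$, with Borel $\sigma$-field $\cX$, in which every $C_j$ is
both open and closed.
\end{lem}

\begin{proof}
Fix a Polish topology $\tau_0$ that generates $\cX$. Call a topology $\tau$
\emph{admissible} if it is Polish and $\tau_0\subseteq\tau\subseteq\cX$;
its Borel $\sigma$-field is then $\cX$. We use two facts.

(a) An open set $U$ of an admissible topology is clopen in a finer
admissible topology. Indeed, open and closed subspaces of a Polish space
are Polish, so we may take the topological sum of $U$ and $X\setminus U$.

(b) The topology $\tau$ generated by admissible topologies
$\tau_1,\tau_2,\ldots$ is admissible. Indeed, $(X,\tau)$ is homeomorphic to
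the diagonal of the Polish space $\prod_{n\ge1}(X,\tau_n)$, and this
diagonal is closed because each $\tau_n$ refines the Hausdorff topology
$\tau_0$. Moreover, $\tau$ has a countable base of measurable sets, so
$\tau\subseteq\cX$.

Consider the sets that are clopen in some admissible topology. This family
contains $\tau_0$ by (a), is closed under complements, and is closed under
countable unions by (b) followed by (a). It is therefore all of $\cX$.
Choose such a topology for each $C_j$ and apply (b).
\end{proof}

\end{document}
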